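\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\tr}{\operatorname{tr}}

\title{Variable importance without refitting: the optimal number of kernel evaluations via warm-start and twin early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The importance of a set of variables is the increase in the best prediction error of a model class when those variables are removed. It is usually estimated by refitting the model. Warm-start and early stopping speed up the refit, but leave open how much computation importance itself requires, and whether an accurate refit is needed at all. We answer both questions for kernel methods. Let the eigenvalues of the kernel be at most $i^{-\alpha}$, where $\alpha=1$ covers every bounded kernel. We construct an estimator from two independent early-stopped runs that gives efficient root-$N$ confidence intervals with essentially $N^{\max\{1,\,1/2+3/(4\alpha)\}}$ kernel evaluations. This is $N^{5/4}$ for an arbitrary bounded kernel, and linear once $\alpha\ge3/2$. The model need not be correctly specified, and in this generality we prove that no adaptive algorithm improves the exponent. In contrast, a refit that is accurate enough for plug-in inference needs $N^{1/2+1/\alpha}$ evaluations. Importance is therefore polynomially cheaper than refitting whenever $\alpha<2$. The bounds also determine how much a warm start can save.
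\end{abstract}

\section{Introduction}

A common way to interpret a black-box predictor is to ask how much accuracy is lost when some variables are withheld \cite{lei,williamson}. The standard estimate of this \emph{variable importance} (VI) trains a reduced model and compares its test error with that of the full model. The excess risk of the reduced model enters as a bias, so a root-$N$ confidence interval requires training until that excess risk is $o(N^{-1/2})$. This is expensive. The cheap alternative, \emph{dropout}, feeds imputed inputs to the full model and can be badly biased when the variables are dependent.

Sun and Raskutti \cite{sun} set out to obtain the reliability of retraining at a cost near that of dropout. They start an iterative kernel update at the dropout model and stop it early. For kernels of bounded trace they bound the squared error of the result by $O(N^{-1/2})$, and they treat wide networks and randomized boosted trees as examples. The computational gain is shown in experiments. Their work leaves a basic question open: \emph{what is the least computation with which importance can be estimated reliably?}

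In this paper we determine that cost, measured in kernel evaluations, up to logarithmic factors. The optimal method does not produce an accurate reduced model. It makes two independent runs from the warm start and stops each after a vanishing fraction of the data. If a run sees $n$ observations and the effective dimension is $D$, its stochastic error has squared norm about $D/n$. The inner product of the two errors is only about $\sqrt D/n$. Multiplying the two residuals therefore saves a factor $\sqrt D$ in training. We show that the rest of the computation fits within the same budget, and that no further polynomial saving is possible.

\subsection{Our Contributions}

Let $\delta$ be the desired accuracy, $R$ the Hilbert distance from the warm start to the target, and $D=(R^2/\delta)^{1/\alpha}$.

\begin{itemize}
\item We give an estimator that is within $O(\delta)$ of the oracle estimator, which knows both optimal predictors. It uses $O(R^2/\delta^2+D^{3/2}/\delta)$ kernel evaluations (Theorem~\ref{upper}). The constants do not depend on the dimension, the kernel or the covariate distribution. A finite-sample normal approximation and uniformly valid Wald intervals follow (Corollary~\ref{wald}).
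\item We prove that every adaptive algorithm needs this many evaluations, up to logarithms, even when the full model is known exactly (Theorem~\ref{lower}). The proof hides a Hadamard transform in the range of a kernel matrix with five nonzero entries per row.
\item We prove that fitted values with squared error $\delta$ cost order $D^2/\delta$ evaluations (Theorem~\ref{refit}). For $\alpha<2$ and fixed $R$, no stopping rule or subsampling scheme makes a plug-in estimator optimal.
\end{itemize}

Table~\ref{tab} gives the costs at the accuracy needed for inference.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Any bounded kernel & Decay $i^{-\alpha}$\\
\midrule
Updates with the full kernel matrix \cite{rwy,sun} & $N^2$ & $N^2$\\
Nystr\"om refit and test \cite{less,falkon} & $N^{3/2}$ & $N^{1+1/(2\alpha)}$\\
Lower bound for any refit (Theorem~\ref{refit}) & $N^{3/2}$ & $N^{1/2+1/\alpha}$\\
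Optimal cost of VI (Theorems~\ref{upper} and~\ref{lower}) & $N^{5/4}$ & $N^{\max\{1,\,1/2+3/(4\alpha)\}}$\\
\bottomrule
\end{tabular}
\caption{Kernel evaluations for accuracy $N^{-1/2}$, with $R$ fixed and logarithms omitted.}
\label{tab}
\end{table}

\subsection{Related work}

Williamson et al.\ \cite{williamson} develop efficient inference for VI from sufficiently accurate fits. Lazy training \cite{gao,singh} and warm-start early stopping \cite{sun}, which builds on \cite{rwy}, reduce the cost of those fits. All of them report the error of a single reduced model. Minipatch ensembles \cite{gan} avoid refitting, but their target is the importance of a variable to the fitted ensemble.

Multiplying residuals from independent fits is the double cross-fitting of Newey and Robins \cite{newey}, developed further in \cite{mcclean}. There it is used to weaken smoothness conditions. In linear models, the residual variance can be estimated from fewer samples than the regression function \cite{dicker,kong}. These works concern sample size. We use the same cancellation to save computation, together with three other known tools. They are randomly pivoted Cholesky \cite{chen,epperly}, whose matrix recursion we adapt to a stream, the covariance analysis of averaged stochastic gradients \cite{bach,dieuleveut}, and multilevel Monte Carlo \cite{giles}.

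Lower bounds on kernel evaluations for \emph{learning} were proved in \cite{cesa,fernandez} with block-diagonal kernels, and Theorem~\ref{refit} follows that approach. Such kernels are too easy for importance, because one can sample a few blocks and average their contributions. Theorem~\ref{lower} instead uses the Forrelation distributions of Aaronson and Ambainis \cite{aaronson}. We encode them by the Feynman--Kitaev clock construction \cite{kitaev}. Similar encodings give hardness results for functions of sparse matrices \cite{hhl,montanaro}. Controlling a test for Forrelation through its second derivatives goes back to \cite{raz,bansal}. We need a version for very noisy queries, which we prove directly.

\section{Notation and Preliminaries}

We observe $N$ independent copies of $(X,Y)$. For a set $I$ of variables, $X^{(I)}$ is $X$ with the coordinates in $I$ replaced by their means. The \emph{warm start} $f^c$ is a fixed function, such as a full model trained on other data. The choice $f^c=0$ is allowed. Its residuals are
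\[
Z=Y-f^c(X),\qquad Z^{(I)}=Y-f^c(X^{(I)}).
\]
Let $\KK$ and $\KK^{(I)}$ be measurable kernels with separable reproducing kernel Hilbert spaces $\HH$ and $\HH^{(I)}$. Define
\begin{equation}\label{videf}
\rho=\inf_{h\in\HH}\E\{Z-h(X)\}^2,\qquad
\rho^{(I)}=\inf_{h\in\HH^{(I)}}\E\{Z^{(I)}-h(X^{(I)})\}^2,\qquad
\VI_I=\rho^{(I)}-\rho .
\end{equation}
The models are \emph{correctly specified} if $\E[Z\mid X]\in\HH$ and $\E[Z^{(I)}\mid X^{(I)}]\in\HH^{(I)}$. In that case $\VI_I=\E\operatorname{Var}(Y\mid X^{(I)})-\E\operatorname{Var}(Y\mid X)$, the target of \cite{sun}. We do not assume correct specification.

The two risks in \eqref{videf} are estimated in the same way, so we describe only $\rho$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the population $L^2$ norm and inner product, with fitted functions held fixed. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ depend only on $\alpha$ and may change between lines.

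\subsection{Reproducing Kernel Hilbert Spaces}

Put $k_x=\KK(\cdot,x)$ and $\CC=\E[k_X\otimes k_X]$, so that $\|h\|_2^2=\langle h,\CC h\rangle_\HH$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\CC$ are the population eigenvalues of the kernel. We measure effective dimension by
\[
\Gamma(T)=1+\sum_i\log(1+T\lambda_i).
\]

\subsection{Computational cost}

We use the kernel query model \cite{cesa,fernandez}. An algorithm receives all responses and residuals, which is the information that dropout computes. It has further access to the covariates only through entries of the two $N\times N$ kernel matrices. It may be randomized and may choose entries adaptively. Its \emph{cost} is the expected number of entries evaluated. An iterative kernel update with a fixed kernel is such an algorithm.

\section{Algorithm: Warm-start plus twin early stopping}\label{algo}

The inputs are $\alpha\ge1$, $R\le1$ and $0<\delta\le R^2/2$. Set
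\[
D=(R^2/\delta)^{1/\alpha},\qquad J=\lceil\log_2(R^2/\delta)\rceil .
\]
Let $n$ be the smallest multiple of $2^J$ that is at least $\sqrt D/\delta$. Then $n\le3\sqrt D/\delta$. We reserve three blocks of $n$ observations and keep the other $N'=N-3n$ for evaluation.

\paragraph{Landmarks.} Start with $\VV_0=\{0\}$, and let $\Pi_t$ be the orthogonal projection of $\HH$ onto $\VV_t$. For $t=0,\dots,2^J-1$, take the next covariate $x$ from the first block. With probability $\|k_x-\Pi_tk_x\|_\HH^2$, keep it as a landmark and put $\VV_{t+1}=\VV_t+\operatorname{span}(k_x)$. Otherwise put $\VV_{t+1}=\VV_t$.

\paragraph{Early stopping.} A \emph{run of length $T$} splits a block into $T$ batches $B_0,\dots,B_{T-1}$ of size $n/T$. It begins at the warm start, which corresponds to the correction $h_0=0$, and computes
\begin{equation}\label{update}
h_{t+1}=h_t+\frac{T}{2n}\sum_{i\in B_t}\{Z_i-h_t(X_i)\}\,\Pi_Tk_{X_i}.
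\end{equation}
Its output is $T^{-1}\sum_{t<T}h_t$.

\paragraph{Twin runs.} Let $h$ and $h'$ be the outputs of runs of length $2^J$ on the second and third blocks. For $1\le j<J$, let $f_j$ be the output of a run of length $2^j$ on the second block, clipped to $[-1,1]$. Put $f_0=0$ and
\[
\psi_j=\{Z-f_j(X)\}^2\quad(0\le j<J),\qquad \psi_J=\{Z-h(X)\}\{Z-h'(X)\}.
\]

\paragraph{Evaluation.} We want the mean of $\psi_J$, but computing it at every point would cost too much. The shorter runs serve as control variates. Let $P_k$ be the average over the first $k$ evaluation points, and set
\begin{equation}\label{est}
\widehat\rho=P_{N'}\psi_0+\sum_{j=1}^JP_{\min(n_j,N')}(\psi_j-\psi_{j-1}),
\qquad n_j=n+\Big\lceil\frac{j^4R^2}{2^j\delta^2}\Big\rceil .
\end{equation}
We compute $\widehat\rho^{(I)}$ with the same split and report $\widehat\VI_I=\widehat\rho^{(I)}-\widehat\rho$. Keeping only the first term of \eqref{est} gives the dropout estimator.

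\section{Theoretical guarantees}

Let $\mathcal P(\alpha,R)$ be the class of distributions, kernels and warm starts for which both the full and the reduced problem satisfy the following assumptions.

\begin{assumption}\label{a1}
$\KK(x,x)\le1$ for all $x$, and $\lambda_i\le i^{-\alpha}$ for all $i$.
\end{assumption}
\begin{assumption}\label{a2}
The infimum defining $\rho$ is attained at some $g\in\HH$ with $\|g\|_\HH\le R$.
\end{assumption}
\begin{assumption}\label{a3}
$\E[Z^6\mid X]\le1$ almost surely.
\end{assumption}

Other constants can be reduced to these by rescaling the kernel and the response. Since $\sum_i\lambda_i\le1$, the eigenvalue condition is automatic for $\alpha=1$. The radius $R$ plays the role of $C_\HH$ in \cite{sun}. For $T\ge1$,
\begin{equation}\label{gam}
\Gamma(T)\le CT^{1/\alpha}.
\end{equation}
This follows from the trace bound if $\alpha=1$, and from comparison with $\int_0^\infty\log(1+Tx^{-\alpha})\,dx$ if $\alpha>1$.

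Write $w=Z-g(X)$. Then $\rho=\E w^2$, $\sup_x|g(x)|\le1$ and $\E[w^2\mid X]\le4$. Optimality of $g$ gives $\E[wf(X)]=0$ for every $f\in\HH$.

\subsection{Kernel gradient update and error decomposition}

The orthogonality of $w$ to $\HH$ gives
\begin{equation}\label{twin}
\E[\psi_J\mid h,h']-\rho=\langle g-h,\,g-h'\rangle_2 .
\end{equation}
For a single refit the right side would be $\|g-h\|_2^2$. The next two lemmas bound both quantities in terms of
\[
W_T=\min_{f\in\VV_T}\big\{\|f\|_\HH^2+T\|g-f\|_2^2\big\}.
\]

\begin{lemma}[Landmarks]\label{land}
For $1\le T\le2^J$ we have $\E W_T\le2R^2$, $\E\dim\VV_T\le\Gamma(T)$ and $\E(\dim\VV_T)^2\le3\Gamma(T)^2$.
\end{lemma}

\begin{lemma}[Twin runs]\label{runs}
Condition on $\VV_T$ and put $\nu=2+8W_T$. Let $e$ and $e'$ be $g$ minus the outputs of two independent runs of length $T$. Then
\[
\E\|e\|_2^2\le\frac{4W_T}T+\frac{3\nu\,\Gamma(T)}n,\qquad
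\E|\langle e,e'\rangle_2|\le\frac{4W_T}T+\frac{3\nu\sqrt{\Gamma(T)}}n,\qquad
\sup_x\E e(x)^2\le3\nu .
\]
\end{lemma}

\subsection{General bound}

Let $t=(w^{(I)})^2-w^2$. An oracle that knew both optimal predictors would report $P_{N'}t$, which is unbiased for $\VI_I$.

\begin{theorem}[Cost of variable importance]\label{upper}
Suppose $N\ge4n$. On every member of $\mathcal P(\alpha,R)$, the estimator of Section~\ref{algo} satisfies
\[
\E\big|\widehat\VI_I-P_{N'}t\big|\le C\delta,
\]
and its cost is at most
\[
C\Big(\frac{R^2}{\delta^2}+\frac{D^{3/2}}{\delta}\Big).
\]
\end{theorem}

\begin{remark}\label{arith}
Each landmark step and each update \eqref{update} also solves a linear system with the current Cholesky factor. By Lemma~\ref{land}, the expected number of arithmetic operations is of the order of the bound in Theorem~\ref{upper} plus $R^2D^2/\delta$. For $\alpha\ge2$ the extra term does not change the order. For smaller $\alpha$ we claim optimality only for kernel evaluations.
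\end{remark}

\subsection{Optimality and comparison with refitting}

Call an algorithm \emph{$\delta$-accurate} if it is within $\delta$ of $\VI_I$ with probability at least $0.9$ on every member of $\mathcal P(\alpha,R)$. When $N\ge C\delta^{-2}$, Theorem~\ref{upper} applied with $\delta/C$ provides such an algorithm, by Markov's inequality. Its cost is optimal.

\begin{theorem}[Lower bound for variable importance]\label{lower}
Suppose $R^2/\delta\ge C$. For every $N$, every $\delta$-accurate algorithm has worst-case cost over $\mathcal P(\alpha,R)$ at least
\[
c\Big(\frac{R^2}{\delta^2}+\frac{D^{3/2}}{\delta\log^8(R^2/\delta)}\Big).
\]
This holds even if $f^c$ is the true full regression function.
\end{theorem}

The two theorems also say what a warm start is worth. The optimal cost is $R^2\delta^{-2}+R^{3/\alpha}\delta^{-1-3/(2\alpha)}$ up to logarithms. For a general bounded kernel it is thus cubic in the distance from the dropout model to the target. Once $R^2\le\delta$, dropout itself has bias at most $\delta$, because $\E Z^2-\rho=\|g\|_2^2\le R^2$.

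\begin{theorem}[Lower bound for refitting]\label{refit}
Suppose $R^2/\delta\ge C$, and fix a set $\mathcal S$ of at least $D$ sample indices. Suppose an algorithm outputs fitted values with
\[
\E\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\{\widehat g_i-g^{(I)}(X_i^{(I)})\}^2\le\delta
\]
on every correctly specified member of $\mathcal P(\alpha,R)$. Then its worst-case cost on those members is at least $cD^2/\delta$.
\end{theorem}

Under correct specification, the displayed error on a held-out set $\mathcal S$ is exactly the bias of the plug-in estimate of $\rho^{(I)}$. So Theorem~\ref{refit} applies to retraining, lazy training and warm-start early stopping with a fixed kernel. The bound has the right order: by Lemmas~\ref{land} and~\ref{runs}, one run with $n$ of order $D/\delta$ has squared error $O(\delta)$ and training cost $O(D^2/\delta)$.

\subsection{Neural networks and gradient boosted decision trees}

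Theorem~\ref{upper} applies with $\alpha=1$ to every bounded kernel. Examples are the limiting tangent kernel of a network on bounded inputs, and the stationary kernel of randomized boosting when its leaf weights are fixed and bounded. Another is the tangent kernel of a trained finite network with bounded gradients. There \eqref{videf} is importance within the linearized class of \cite{gao}, and correct specification cannot be expected.

Faster decay lowers the cost. For ReLU tangent kernels and uniform inputs on $\mathbb S^{p-1}$, the eigenvalue of degree $k$ is $O(k^{-p})$ \cite{bietti} and has multiplicity of order $k^{p-2}$. This gives $\alpha=p/(p-1)$ and the exponent $\max\{1,\,5/4-3/(4p)\}$. Our lower bounds are worst-case over kernels and do not exclude faster methods for a particular one.

\subsection{Extension to hypothesis testing}

Let $\tau^2=\operatorname{Var}(t)$. In the nonparametric model this is the efficiency bound for $\VI_I$ \cite{williamson}. Define $\widehat t$ as $t$, with $g$ and $g^{(I)}$ replaced by $h$ and $h^{(I)}$ clipped to $[-1,1]$. Let $\widehat\tau$ be the empirical standard deviation of $\widehat t$ on the first $n$ evaluation points.

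\begin{corollary}\label{wald}
Under the conditions of Theorem~\ref{upper}, if $\tau>0$, then
\[
\sup_z\Big|\Pr\big\{\sqrt{N'}(\widehat\VI_I-\VI_I)\le\tau z\big\}-\Phi(z)\Big|
\le\frac C{\tau^3\sqrt N}+C\Big(\frac{\delta\sqrt N}\tau\Big)^{1/2}.
\]
Take $\delta=1/(\omega_N\sqrt N)$, where $\omega_N\le\log N$ tends to infinity arbitrarily slowly. Then $N'/N\to1$. The interval $\widehat\VI_I\pm z_{1-a/2}\widehat\tau/\sqrt{N'}$ has coverage tending to $1-a$, uniformly over members of $\mathcal P(\alpha,R)$ with $\tau$ bounded away from zero. Its cost is at most
\[
C\omega_N^{5/2}\big(R^2N+R^{3/\alpha}N^{1/2+3/(4\alpha)}\big).
\]
\end{corollary}

\section{Proofs}

This section proves the theorems and the corollary. The four lemmas are proved in the appendix.

\subsection{Proof of Theorem~\ref{upper}}

It suffices to show $\E|\widehat\rho-P_{N'}w^2|\le C\delta$ and to bound the cost of $\widehat\rho$. Put $\varepsilon_j=R^22^{-j}+2^{j/\alpha}/n$. We first show
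\begin{equation}\label{levels}
\E\|\psi_j-w^2\|_2\le C\sqrt{\varepsilon_j},\qquad0\le j\le J.
\end{equation}
For $j<J$, let $e_j=g-f_j$. Then $\psi_j-w^2=e_j(2w+e_j)$ and $|e_j(x)|\le2$, so $\|\psi_j-w^2\|_2\le6\|e_j\|_2$. We have $\|e_0\|_2\le R$. For $j\ge1$, clipping does not increase the error, so Lemmas~\ref{land} and~\ref{runs} and \eqref{gam} give $\E\|e_j\|_2^2\le C\varepsilon_j$.

For $j=J$, let $e=g-h$ and $e'=g-h'$, so that $\psi_J-w^2=w(e+e')+ee'$. The first term is bounded as before. Given the landmarks, $e$ and $e'$ are independent. The pointwise bound of Lemma~\ref{runs} therefore gives
\[
\E\big[\|ee'\|_2^2\mid\VV_{2^J}\big]\le3\nu\,\E\big[\|e\|_2^2\mid\VV_{2^J}\big].
\]
By Cauchy--Schwarz and $\E\nu\le18$, we get $\E\|ee'\|_2\le C\sqrt{\varepsilon_J}$. This proves \eqref{levels}.

Let $P$ denote expectation over a new observation. By \eqref{est} and \eqref{twin},
\[
\widehat\rho-P_{N'}w^2=\sum_{j=1}^J(P_{\min(n_j,N')}-P_{N'})(\psi_j-\psi_{j-1})+(P_{N'}-P)(\psi_J-w^2)+\langle e,e'\rangle_2 .
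\]
For a fixed function $f$ and $k\le N'$, the variable $(P_k-P_{N'})f$ is centered and has variance $(1/k-1/N')\operatorname{Var}f$. The $j$th summand vanishes if $n_j\ge N'$. Otherwise, since $\varepsilon_{j-1}\le2\varepsilon_j$, its expected absolute value is at most
\[
C\sqrt{\varepsilon_j/n_j}\le C\big(\delta j^{-2}+2^{j/(2\alpha)}/n\big).
\]
These bounds sum to at most $C(\delta+\sqrt D/n)\le C\delta$. Since $N'\ge n\ge1/\delta$, the second term contributes at most $C\sqrt{\varepsilon_J/n}\le C(\sqrt{\delta/n}+\sqrt D/n)\le C\delta$. By Lemmas~\ref{land} and~\ref{runs}, the third contributes at most $C(R^22^{-J}+\sqrt D/n)\le C\delta$.

We now count evaluations. Projecting $k_x$ onto $\VV_T$, or evaluating an element of $\VV_T$ at $x$, needs one evaluation per landmark. Landmark selection thus costs at most $C2^JD\le CnD$. The runs cost at most $Cn\sum_{j\le J}2^{j/\alpha}\le CnD$. Computing \eqref{est} costs at most
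\[
C\sum_{j=1}^Jn_j2^{j/\alpha}\le CnD+C\frac{R^2}{\delta^2}\sum_{j=1}^Jj^42^{-j(1-1/\alpha)}.
\]
If $\alpha>1$, the last sum is bounded. If $\alpha=1$, it is at most $J^5\le C\sqrt D$, and $R^2\sqrt D/\delta^2=D^{3/2}/\delta$. Finally, $nD\le3D^{3/2}/\delta$. \qed

\subsection{Proof of Corollary~\ref{wald}}

Assumption~\ref{a3} gives $\E|t|^3\le C$. Apply the Berry--Esseen theorem to $P_{N'}t$ and Markov's inequality to the remainder in Theorem~\ref{upper}. For every $y>0$, the supremum is then at most $C/(\tau^3\sqrt N)+y+C\delta\sqrt N/(\tau y)$. Optimizing $y$ proves the first claim.

For the stated $\delta$, we have $n\to\infty$ and $n\le3\delta^{-3/2}=o(N)$. As in \eqref{levels}, $\E\|\widehat t-t\|_2\le C\sqrt{\varepsilon_J}\le C\delta^{1/4}$. The empirical standard deviation is a seminorm dominated by the empirical $L^2$ norm. Hence $\widehat\tau$ differs from the empirical standard deviation of $t$ by $o_P(1)$. The latter converges to $\tau$ in probability, uniformly, because $\E|t|^3\le C$. This gives the coverage. Computing $\widehat\tau$ costs at most $CnD$, so the cost bound follows from Theorem~\ref{upper}. \qed

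\subsection{A family of hard problems}

All lower bounds use one family. Let $K$ be an $m\times m$ positive semidefinite matrix with unit diagonal and at most $r$ nonzero entries per row. Let $\kappa\in(0,1]$ and $\mu\in[-1,1]^m$. Draw a \emph{type} $x$ uniformly from $\{1,\dots,m\}$, a \emph{coin} $\xi\in\{\pm1\}$ with conditional mean $\mu_x$, and an independent uniform sign $\sigma$. Set
\[
Y=\sigma\xi,\qquad X=(Y,x,\sigma),\qquad I=\{1\},\qquad f^c(X)=X_1 .
\]
Both kernels are $\kappa\sigma\sigma'K_{xx'}$.

The full model is exact, so $Z=0$ and $\rho=0$. Since $\E X_1=0$, we have $Z^{(I)}=Y$, and Assumption~\ref{a3} holds. The Hilbert space consists of the functions $\sigma f_x$ with $f$ in the range of $K$, and the squared norm is $f^\top K^+f/\kappa$. The nonzero population eigenvalues are those of $\kappa K/m$. Let $P_K$ be the orthogonal projection onto the range of $K$. As $\E[Y\mid x,\sigma]=\sigma\mu_x$,
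\begin{equation}\label{hard}
g^{(I)}=\sigma(P_K\mu)_x,\qquad
\|g^{(I)}\|_\HH^2=\frac{\mu^\top K^+\mu}\kappa,\qquad
\VI_I=1-\frac{|P_K\mu|^2}m .
\end{equation}
The response $Y$ is a uniform sign independent of $(x,\xi)$. Hence the types and responses carry no information about $\mu$. Only the coins do, and a sparse kernel makes them expensive to reach.

\begin{lemma}[From kernel entries to coins]\label{coins}
Every algorithm can be simulated by a procedure that is given all types and responses and reads coins $\xi_i$ adaptively. The simulation does not depend on $\mu$. If the algorithm has cost at most $Q$ under $\mu$, the expected number of coins read under $\mu$ is at most $4rQ/m$.
\end{lemma}

\subsection{Proof of Theorem~\ref{lower}}

Let $Q$ be the worst-case cost of a $\delta$-accurate algorithm. We prove the two terms separately.

\paragraph{The first term.} Take $m=r=\kappa=1$, and let $\mu$ be either $R/2$ or $R/2+3\delta/R$. For $R^2/\delta\ge12$ both are at most $3R/4$, so both problems lie in $\mathcal P(\alpha,R)$. Their importances differ by at least $3\delta$. The two laws of the transcript are therefore at total variation distance at least $0.8$. Each coin contributes Kullback--Leibler divergence at most $C\delta^2/R^2$. Lemma~\ref{coins}, the chain rule and Pinsker's inequality give $Q\ge cR^2/\delta^2$.

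\paragraph{The kernel for the second term.} Let $L$ be the largest integer such that, with $d=2^L$ and $m=2Ld$,
\begin{equation}\label{Ldef}
20L^3m^\alpha\le R^2/\delta .
\end{equation}
By hypothesis $L$ exceeds any prescribed constant. Also $L\le\log_2(R^2/\delta)$, and maximality gives $d\ge cD/L^4$.

Identify $\mathbb R^d$ with $(\mathbb R^2)^{\otimes L}$. For $1\le\ell\le L$, let $U_\ell=U_{L+\ell}$ act as $2^{-1/2}\big(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\big)$ on the $\ell$th factor. These are commuting symmetric orthogonal matrices with two nonzero entries per row. Put $O_0=\mathrm{Id}$ and $O_\ell=U_\ell\cdots U_1$. Then $H=O_L$ is the symmetric orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$, and $O_{2L}=\mathrm{Id}$.

Write $f\in\mathbb R^m$ in layers $f_0,\dots,f_{2L-1}\in\mathbb R^d$, with $f_{2L}=f_0$. Define the symmetric matrix $K$ by
\[
f^\top Kf=\frac12\sum_{\ell=1}^{2L}|f_\ell-U_\ell f_{\ell-1}|^2 .
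\]
It has unit diagonal and $r=5$. The orthogonal substitution $f_\ell=O_\ell y_\ell$ turns this form into $\frac12\sum_\ell|y_\ell-y_{\ell-1}|^2$ on a cycle of length $2L$. So the eigenvalues of $K$ have the form $1-\cos(\pi j/L)$, and the nonzero ones lie in $[2/L^2,2]$. The null space is $\{(O_\ell y)_\ell:y\in\mathbb R^d\}$. Hence
\begin{equation}\label{proj}
|P_Kf|^2=|f|^2-\frac1{2L}\Big|\sum_{\ell=0}^{2L-1}O_\ell^\top f_\ell\Big|^2 .
\end{equation}
Take $\kappa=m^{1-\alpha}/2$. There are at most $m$ nonzero population eigenvalues, each at most $m^{-\alpha}$, so Assumption~\ref{a1} holds.

\paragraph{Two priors.} Let $s^2=10L^2\delta$ and $\beta\sim\mathcal N(0,s^2\mathrm{Id}_d)$. For $u\in\{\pm1\}$, let $b\in\mathbb R^m$ equal $\beta$ on layer $0$, $uH\beta$ on layer $L$, and zero elsewhere. Put $\mu_x=2\Phi(b_x)-1$. Call $b$ \emph{good} if
\[
\Big|\frac{|\beta|^2}{s^2d}-1\Big|\le\frac{20}{\sqrt d}
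\qquad\text{and}\qquad\max_x|b_x|\le2s\sqrt L .
\]
By Chebyshev's inequality and a Gaussian union bound, this has probability at least $0.99$ for large $L$.

For good $b$ we have $|\mu|^2\le|b|^2\le4s^2d$. By \eqref{hard} and \eqref{Ldef},
\[
\|g^{(I)}\|_\HH^2\le\frac{L^2}{2\kappa}\,4s^2d=20L^3\delta m^\alpha\le R^2 .
\]
The problem therefore lies in $\mathcal P(\alpha,R)$.

Next, $|2\Phi(y)-1-\sqrt{2/\pi}\,y|\le|y|^3$. Thus $|\mu-\sqrt{2/\pi}\,b|\le4s^2L|b|\le2|b|/m$, again by \eqref{Ldef}. Equation \eqref{proj} gives $|P_Kb|^2=2|\beta|^2\{1-(1+u)^2/(4L)\}$. For good $b$ we conclude that
\[
1-\VI_I=\frac{2s^2}{\pi L}\Big\{1-\frac{(1+u)^2}{4L}+O(d^{-1/2})\Big\}.
\]
The values for $u=1$ and $u=-1$ are separated by $(20/\pi)\delta\{1-O(Ld^{-1/2})\}>2\delta$. Comparing the estimate with a fixed threshold thus identifies $u$ with probability at least $0.9$ for every good $b$.

\paragraph{The priors are hard to distinguish.} Apply Lemma~\ref{coins}, and abort if the simulation asks for more than $q=\lfloor2000Q/m\rfloor$ coins. For good $b$ this has probability at most $0.01$, by Markov's inequality. We obtain a test that reads at most $q$ coins and errs with probability at most $0.12$ under each prior.

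A coin of type $x$ can be generated as the sign of $b_x+z$, with a fresh $z\sim\mathcal N(0,1)$. The types, the responses, and the coins outside layers $0$ and $L$ can be generated without knowing $b$. The following lemma therefore applies.

\begin{lemma}[Forrelation with noisy queries]\label{forr}
Let $b=(\beta,uH\beta)\in\mathbb R^{2d}$ with $\beta\sim\mathcal N(0,s^2\mathrm{Id}_d)$. Consider a randomized test that makes at most $q$ adaptive queries, each returning a chosen coordinate of $b$ plus fresh standard normal noise. Its acceptance probabilities for $u=1$ and $u=-1$ differ by at most $Cs^2q\sqrt{\log(2d)/d}$.
\end{lemma}

It follows that $q\ge c\sqrt{d/L}/s^2$. Consequently
\[
Q\ge\frac{mq}{2000}\ge\frac{c\,d^{3/2}}{L^{3/2}\delta}\ge\frac{c\,D^{3/2}}{L^{15/2}\delta},
\]
which proves the second term. \qed

\subsection{Proof of Theorem~\ref{refit}}

Put $s^2=10\delta$ and $m=\lfloor(R^2/s^2)^{1/\alpha}\rfloor$, so that $cD\le m\le D$. Take $K=\mathrm{Id}_m$, $\kappa=m^{1-\alpha}$, and $\mu$ uniform on $\{\pm s\}^m$. By \eqref{hard}, each of these problems is correctly specified and lies in $\mathcal P(\alpha,R)$. Let $Q$ bound the cost on all of them.

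By averaging, some fixed set $\mathcal S'\subseteq\mathcal S$ of $m$ indices has expected total squared error at most $m\delta$ under this prior. Let the simulation of Lemma~\ref{coins} also read the coins in $\mathcal S'$. It reads at most $q=4Q/m+m$ coins in expectation. For $i\in\mathcal S'$ it estimates $\mu_{x_i}$ by $\sigma_i\widehat g_i$, with the same error as the algorithm.

Condition on the types. Let $q_x$ be the expected number of coins of type $x$ that are read. Let $\Delta_x$ be the total variation distance between the laws of the transcript given $\mu_x=s$ and given $\mu_x=-s$. Any estimate of $\mu_x$ has mean squared error at least $s^2(1-\Delta_x)/2$. One coin contributes divergence $s\log\frac{1+s}{1-s}\le4s^2$. Convexity, the chain rule and Pinsker's inequality give $\Delta_x^2\le2s^2q_x$.

The expected number of distinct types in $\mathcal S'$ is at least $0.6m$. Summing over these types and using Cauchy--Schwarz,
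\[
m\delta\ge5\delta\big(0.6m-\sqrt{20\delta mq}\big).
\]
Hence $q\ge0.008m/\delta$. As $\delta\le R^2/C$ is small, $Q\ge cm^2/\delta\ge cD^2/\delta$. \qed

\section{Conclusion and Discussion}

For kernel methods, estimating variable importance is a strictly easier computational problem than refitting when the eigenvalues decay slowly. Two independent early-stopped runs give efficient inference, and their number of kernel evaluations is optimal up to logarithms for every polynomial decay rate and every quality of warm start.

Several questions remain. First, the instance behind the second term of Theorem~\ref{lower} has a misspecified reduced model. Under correct specification, the upper bound, the first term of the lower bound and the separation from refitting all still hold. This settles the exponent of $N$ in that subclass for $\alpha\ge3/2$. For $\alpha<3/2$ we do not know whether correct specification permits a further saving. Second, we have not removed the extra arithmetic in Remark~\ref{arith}. Third, our intervals require $\tau>0$, which excludes variables of zero importance under correct specification, as in \cite{sun}. Finally, the kernels are fixed during the runs. It would be interesting to know whether importance remains cheaper than refitting for models that learn their features.

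\appendix

\section{General algorithm}

\subsection{Proof of Lemma~\ref{land}}

Let $a=(\mathrm{Id}-\Pi_t)k_x$ for the covariate examined at step $t$. Keeping it adds $a\otimes a/\|a\|_\HH^2$ to the projection, and this happens with probability $\|a\|_\HH^2\le1$. Hence
\begin{equation}\label{incr}
\E[\Pi_{t+1}-\Pi_t\mid\VV_t]=(\mathrm{Id}-\Pi_t)\,\CC\,(\mathrm{Id}-\Pi_t).
\end{equation}
Take the quadratic form at $g$ and sum over $t$. This gives $\sum_{t<T}\E\|g-\Pi_tg\|_2^2=\E\|\Pi_Tg\|_\HH^2\le R^2$. The function $f=T^{-1}\sum_{t<T}\Pi_tg$ lies in $\VV_T$ and has $\|f\|_\HH\le R$. By convexity, $T\,\E\|g-f\|_2^2\le R^2$. Thus $\E W_T\le2R^2$.

Put $A_t=\CC^{1/2}(\mathrm{Id}-\Pi_t)\CC^{1/2}$ and $\bar A_t=\E A_t$. By \eqref{incr} and $\E A_t^2\succeq\bar A_t^2$,
\[
\bar A_{t+1}=\bar A_t-\E A_t^2\preceq\bar A_t-\bar A_t^2\preceq\bar A_t(\mathrm{Id}+\bar A_t)^{-1}.
\]
The map $y\mapsto y/(1+y)$ is operator monotone, so induction gives $\bar A_t\preceq\CC(\mathrm{Id}+t\CC)^{-1}$. A landmark is kept at step $t$ with probability $\tr\bar A_t$. Therefore
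\[
\E\dim\VV_T\le\sum_i\sum_{t<T}\frac{\lambda_i}{1+t\lambda_i}\le\sum_i\{\lambda_i+\log(1+T\lambda_i)\}\le\Gamma(T).
\]
Since $A_t\preceq\CC$ always, the same argument applies conditionally on any history. It bounds the expected number of later landmarks by $\Gamma(T)$. Expanding the square of the count gives $\E(\dim\VV_T)^2\le\Gamma(T)+2\Gamma(T)^2$. \qed

\subsection{Proof of Lemma~\ref{runs}}

Write $W=W_T$, $\phi_x=\Pi_Tk_x$ and $\CC_T=\Pi_T\CC\Pi_T$. We have $\|\phi_x\|_\HH\le1$, and $f(x)=\langle f,\phi_x\rangle_\HH$ for $f\in\VV_T$.

\paragraph{Bias.} Let $u_t=\E h_t$ and $r_t=g-u_t$, and let $f$ attain the minimum in $W$. Since $\E[w\phi_X]=0$, we have $u_{t+1}=u_t+\frac12\E[r_t(X)\phi_X]$. Thus
\begin{align*}
\|u_{t+1}-f\|_\HH^2&\le\|u_t-f\|_\HH^2+\langle r_t,\,g-f-r_t\rangle_2+\tfrac14\|r_t\|_2^2\\
&\le\|u_t-f\|_\HH^2+\tfrac12\|g-f\|_2^2-\tfrac14\|r_t\|_2^2 .
\end{align*}
Summing gives $\sum_{t<T}\|r_t\|_2^2\le4W$ and $\|u_t\|_\HH\le2\sqrt W$ for $t\le T$. So $\bar r=\E e$ satisfies
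\begin{equation}\label{bias}
\|\bar r\|_2^2\le4W/T,\qquad\sup_x\bar r(x)^2\le(1+2\sqrt W)^2\le\nu .
\end{equation}

\paragraph{Variance.} The fluctuation $v_t=h_t-u_t$ obeys $v_{t+1}=(\mathrm{Id}-\CC_T/2)v_t+\zeta_t/2$. Here $\zeta_t$ is the batch average of $\{Z_i-h_t(X_i)\}\phi_{X_i}$ minus its conditional mean given the past. Let $\Sigma_t=\E[v_t\otimes v_t]$, an operator on $\VV_T$.

We claim that $\Sigma_t\preceq\nu\,\mathrm{Id}$. This holds at $t=0$. Suppose it holds at $t$. The variable $v_t$ is centered and independent of the current batch, and $\E[\{Z-u_t(X)\}^2\mid X]\le\nu$. Hence
\begin{equation}\label{noise}
\E[\zeta_t\otimes\zeta_t]\preceq\frac Tn\,\E\Big[\big(\{Z-u_t(X)\}^2+\langle\phi_X,\Sigma_t\phi_X\rangle_\HH\big)\,\phi_X\otimes\phi_X\Big]\preceq\frac{2\nu T}n\,\CC_T .
\end{equation}
As $T\le n$, we get $\Sigma_{t+1}\preceq\nu(\mathrm{Id}-\CC_T/2)^2+\nu\CC_T/2\preceq\nu\,\mathrm{Id}$. This proves the claim and \eqref{noise} for all $t<T$.

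The average fluctuation is $\bar v=T^{-1}\sum_{t<T}M_t\zeta_t$, where $M_t=\frac12\sum_{k=0}^{T-2-t}(\mathrm{Id}-\CC_T/2)^k$. On an eigenvector of $\CC_T$ with eigenvalue $y$, the eigenvalue of $M_t$ lies in $[0,\min(T,1/y)]$. The $\zeta_t$ are martingale differences, so
\[
\E[\bar v\otimes\bar v]\preceq\frac{2\nu}n\,\chi(\CC_T),\qquad\chi(y)=y\min(T,1/y)^2\le T .
\]
In particular $\E\bar v(x)^2\le2\nu$ for every $x$.

Let $\Omega$ be the covariance operator of $\bar v$ on $L^2$. Its nonzero eigenvalues are those of $\CC_T^{1/2}\E[\bar v\otimes\bar v]\CC_T^{1/2}$. We have $y\chi(y)\le\min(Ty,1)\le\frac32\log(1+Ty)$, and the $i$th eigenvalue of $\CC_T$ is at most $\lambda_i$. Therefore
\[
\|\Omega\|_{\rm op}\le\frac{2\nu}n,\qquad
\tr\Omega\le\frac{3\nu\Gamma(T)}n,\qquad
\|\Omega\|_{\rm HS}\le\frac{3\nu\sqrt{\Gamma(T)}}n .
\]
Since $e=\bar r-\bar v$, the first and third claims of the lemma follow from \eqref{bias}. For the second, independence gives, with operators on $L^2$,
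\[
\big(\E\langle e,e'\rangle_2^2\big)^{1/2}=\|\bar r\otimes\bar r+\Omega\|_{\rm HS}\le\|\bar r\|_2^2+\|\Omega\|_{\rm HS}.
\]
This completes the proof. \qed

\section{Lower bounds}

\subsection{Proof of Lemma~\ref{coins}}

Diagonal entries equal $\kappa$. For $i\ne k$, the simulation answers zero if $K_{x_ix_k}=0$. Otherwise it reads $\xi_i$ and $\xi_k$, unless already read, and computes the entry from $\sigma_i=Y_i\xi_i$ and $\sigma_k=Y_k\xi_k$.

Fix $i$. Condition on the algorithm's randomness, on all responses, and on $(x_k,\xi_k)$ for $k\ne i$. The type $x_i$ is still uniform. Until $\xi_i$ is read, the algorithm follows the deterministic run in which every off-diagonal query involving $i$ is answered by zero. Let $a\le\infty$ be the number of such queries in that run. Each of them has a nonzero true answer for at most $r$ values of $x_i$. So $\xi_i$ is read with probability at most $\min(1,ar/m)$. For the same reason, the expected number of such queries actually made is at least
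\[
\sum_{0\le j<a}(1-jr/m)_+\ge\tfrac12\min(a,m/r).
\]
The probability of reading $\xi_i$ is thus at most $2r/m$ times the expected number of queries involving $i$. Remove the conditioning and sum over $i$. Each query is counted at most twice. \qed

\subsection{Proof of Lemma~\ref{forr}}

By conditioning and padding, we may assume that the test is deterministic and makes exactly $q$ queries. Query $t$ returns $o_t=b_{j_t}+z_t$, where $j_t$ depends on the earlier answers. Let $\mathcal A\subseteq\mathbb R^q$ be the acceptance region and $\varphi$ the standard normal density. For fixed $b\in\mathbb R^{2d}$ the acceptance probability is
\[
F(b)=\int_{\mathcal A}\prod_{t=1}^q\varphi\big(o_t-b_{j_t(o)}\big)\,do .
\]
This function is smooth and has bounded derivatives of each order. Let $S^{(t)}_j$ be the sum of the noise terms in those of the first $t$ queries that concern coordinate $j$, and put $S=S^{(q)}$. Differentiating under the integral gives $\partial_j\partial_kF(b)=\E_b[\mathbf 1_{\mathcal A}S_jS_k]$ for $j\ne k$.

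Let $A=\big(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\big)$. Its diagonal is zero, so
\[
|\tr(A\nabla^2F(b))|\le\E_b|S^\top AS|,\qquad
S^\top AS=2\sum_{t=1}^qz_t\,(AS^{(t-1)})_{j_t}.
\]
The last sum is a martingale. Hence $\E_b(S^\top AS)^2\le4\sum_t\E_b\max_j(AS^{(t-1)})_j^2$.

Each $(AS^{(t)})_j=\sum_{k\le t}A_{j,j_k}z_k$ is a sum of fresh standard normal variables with predictable coefficients bounded by $d^{-1/2}$. It is therefore sub-Gaussian with variance proxy $q/d$. The expected maximum of the $2d$ squares is at most $Cq\log(2d)/d$. Uniformly in $b$, this yields
\[
|\tr(A\nabla^2F(b))|\le Cq\sqrt{\log(2d)/d}.
\]
For $u\in[-1,1]$ let $b_u\sim\mathcal N(0,s^2(\mathrm{Id}+uA))$. The endpoints $u=\pm1$ are the two priors. Gaussian integration by parts gives
\[
\frac{d}{du}\E F(b_u)=\frac{s^2}2\,\E\tr\big(A\nabla^2F(b_u)\big),\qquad|u|<1 .
\]
The function $u\mapsto\E F(b_u)$ is continuous on $[-1,1]$, so integrating over $u$ proves the lemma. \qed

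\end{document}
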